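# Convergence of Multi-Sensor Online Kernel Scalar Quantization via a Single Telescoping Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor network that classifies streaming data must learn its quantizers and its decision function together. In this paper, we revisit the multi-sensor online kernel scalar quantization (MSOKSQ) algorithm of Guo, Raj, Love, and Brinton, whose main theorem relates its average risk to that of batch learning. We give a short, self-contained proof consisting of one induction and one telescoping inequality. The proof yields explicit constants, and it shows that quantizer error is paid for only at margin errors. Consequently, when the quantizer learning rates are bounded away from zero, the upper bound needs no warm-up period, no condition on the margin parameter, and no geometric error term. We also prove the lower bound that is implicit in the statement of the theorem.

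**Index Terms:** online learning, wireless sensor network, quantization, marginalized kernel, potential function.

## I. Introduction

The sensors of a wireless sensor network (WSN) can usually report only quantized measurements, from which a fusion center must classify the signal. When the distribution of measurements and labels is unknown, both the quantizers and the decision function have to be learned from samples.

Nguyen, Wainwright, and Jordan [2] treated this problem by batch learning (BL) with marginalized kernels, and Wang *et al.* [3] added weights for sensor selection. For online learning (OL) with a fixed kernel, Kivinen, Smola, and Williamson [4] bounded the excess average risk of their NORMA algorithm by $O(N^{-1/2})$ after $N$ samples. The MSOKSQ algorithm of Guo *et al.* [1] also adapts the quantizers, so its feature map changes over time. Their main result [1, Theorem 2] compares the OL risk $R_{\rm avg}$ with the BL risk $R_{\rm reg}$:

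$$
R_{\rm avg}(\mathcal S)=R_{\rm reg}(\mathcal S)+O(h(N)),\qquad h(N)=\max\{N^{-1/2},(1-\eta)^{N_x}\}. \tag{1}
$$

Here $(1-\eta)^{N_x}$ measures the randomness left in a quantizer after $N_x$ updates.

The only proof of (1) that we know is the one in [1]. It introduces a hybrid risk, formed from the BL weight and the OL quantizers, and applies an inequality imported from [4] to it. It then estimates two learning rate sums and compares the hybrid risk with the BL risk. Finally, it controls the remainder through the joint law of the quantizer outputs.

Our goal is a direct comparison. The weight update already selects an affine piece of the loss. Up to quantizer error, that piece equals the OL loss and lies below the BL loss, and the resulting difference telescopes.

Several ingredients come from earlier work. That each rule drifts toward its initial mode is the idea of [1, Proposition 3]. Tracking the squared distance to a comparator is standard [4], [5], and we write it as a potential in the manner of Bansal and Gupta [6]. Linearizing the hinge loss at margin errors is a perceptron technique [7]. Our lower bound combines the variance estimate of Kakade and Tewari [8] with a known exponential supermartingale, e.g., [9, Lemma 1]. We prove what we need from these works.

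**Summary of contributions.**

- We prove the upper bound in (1), which is the direction addressed by the argument in [1]. The proof uses no hybrid risk, summation by parts, joint quantizer law, or external result (Lemma 1 and Theorem 1(a)).
- We add the almost sure lower bound, so that (1) holds as an equality (Theorem 1(b)).
- We use the same inequality to remove the term $(1-\eta)^{N_x}$ from the upper bound when the quantizer learning rates are bounded below (Corollary 1).

Sections II–IV describe the model, the risks, and the algorithm. Section V contains the proofs. Section VI shows by example that a sign relation used in [1] cannot be dropped, and Section VII concludes.

## II. System Model and Preliminaries

We first fix notation for the network (Section II-A) and then for the kernel (Section II-B).

### A. Sensor Network Model

There are $M$ sensors. Sensor $m$ has a finite observation set $\mathcal X_m$, a finite output set $\mathcal Q_m$, and a weight $w_m$. The samples are $\mathcal S=(s_n)_{n=1}^N$, where $s_n=(\mathbf x_n,y_n)$, $\mathbf x_n=(x_{1,n},\dots,x_{M,n})$, and $y_n\in\{-1,1\}$. As in [1, Theorem 2], the vector $\mathbf w$ is fixed and carries no penalty. Sensors of weight zero play no role, so we take every $w_m>0$.

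We call a pair $c=(m,x)$ with $x\in\mathcal X_m$ a *cell*, and say that it is *visited* at time $n$ if $x_{m,n}=x$. Its quantization rule is the probability vector $\mathbf p_c=P_m(\cdot\,|\,x)\in\mathbb R^{\mathcal Q_m}$. We write $\mathbf p=(\mathbf p_c)_c$ for a family of rules and $\boldsymbol\delta_q$ for the point mass at $q$.

### B. Kernel and Mapping Function

Let $\mathcal H$ be the Euclidean space with one block $\mathbb R^{\mathcal Q_m}$ for each cell $(m,x)$. The marginalized mapping $\Phi_{\mathbf p}(\mathbf x)\in\mathcal H$ equals $w_m\mathbf p_{(m,x_m)}$ in block $(m,x_m)$ for each $m$, and is zero elsewhere. Its inner products give the weighted count marginalized kernel [1, (17)]. For $\Psi\ge\|\mathbf w\|$, it satisfies

$$
\|\Phi_{\mathbf p}(\mathbf x)\|\le\Psi,\qquad
\|\Phi_{\mathbf p}(\mathbf x)-\Phi_{\mathbf p'}(\mathbf x)\|\le\Psi\max_m\|\mathbf p_{(m,x_m)}-\mathbf p'_{(m,x_m)}\|. \tag{2}
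$$

Section V uses no other property of $\Phi$. The general mapping [1, (15)] is multilinear in the rules, so it also satisfies (2) for a suitable $\Psi$.

## III. Estimation Model

Fix a margin $\rho>0$ and a regularization parameter $\lambda>0$ (called $\lambda_1$ in [1]), and write $t_+=\max\{0,t\}$.

The BL solution consists of one weight $\mathbf f\in\mathcal H$ and deterministic rules $\mathbf e=(\mathbf e_c)_c$. With $\mathbf z_n^\star=y_n\Phi_{\mathbf e}(\mathbf x_n)$, its soft margin risk is

$$
R_{\rm reg}(\mathcal S)=\frac1N\sum_{n=1}^N r_n(\mathbf f),\qquad
r_n(\mathbf f)=(\rho-\langle\mathbf f,\mathbf z_n^\star\rangle)_++\frac\lambda2\|\mathbf f\|^2 .
$$

The OL solution at time $n$ consists of a weight $\mathbf f_n$ and rules $\mathbf p_n=(\mathbf p_{c,n})_c$. With $\mathbf z_n=y_n\Phi_{\mathbf p_n}(\mathbf x_n)$, its average risk is

$$
R_{\rm avg}(\mathcal S)=\frac1N\sum_{n=1}^N R(s_n),\qquad
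R(s_n)=(\rho-\langle\mathbf f_n,\mathbf z_n\rangle)_++\frac\lambda2\|\mathbf f_n\|^2 .
$$

## IV. Online Learning Methodology

MSOKSQ [1, Algorithm 1] starts from $\mathbf f_1=\mathbf 0$. At each time it treats the rules first (Section IV-A) and the weight second (Section IV-B).

### A. Obtaining the rules $\mathbf p_{n+1}$

Put $\mu_n=-y_n\mathbb 1(\langle\mathbf f_n,\mathbf z_n\rangle\le\rho)$. Each visited cell $c=(m,x)$ forms the sub-gradient [1, (28)]

$$
\mathbf d_{c,n}=w_m^2\sum_{i<n:\;x_{m,i}=x}\mu_n\alpha_{i,n}\,\mathbf p_{c,i}, \tag{3}
$$

with the coefficients $\alpha_{i,n}$ given below. It selects an output $\mathfrak q$ maximizing $|\mathbf d_{c,n}(q)|$. If $\mathbf d_{c,n}(\mathfrak q)<0$, the cell is *updated*:

$$
\mathbf p_{c,n+1}=(1-\eta^P_{c,n})\,\mathbf p_{c,n}+\eta^P_{c,n}\,\boldsymbol\delta_{\mathfrak q}. \tag{4}
$$

The learning rate $\eta^P_{c,n}\in[0,1]$ depends on the number of visits to $c$ so far. All other rules stay unchanged.

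### B. Obtaining the weight $\mathbf f_{n+1}$

Put $\tilde{\mathbf z}_n=y_n\Phi_{\mathbf p_{n+1}}(\mathbf x_n)$ and $\sigma_n=\mathbb 1(\langle\mathbf f_n,\tilde{\mathbf z}_n\rangle\le\rho)$. Then

$$
\mathbf f_{n+1}=\mathbf f_n-\eta_n\mathbf g_n,\qquad \mathbf g_n=\lambda\mathbf f_n-\sigma_n\tilde{\mathbf z}_n . \tag{5}
$$

The coefficient of sample $i$ in $\mathbf f_n$ is therefore $\alpha_{i,n}=\eta_i\sigma_iy_i\prod_{i<j<n}(1-\lambda\eta_j)$.

## V. Theoretical Analysis

We list the assumptions (Section V-A), record what the updates preserve (Section V-B), and prove (1) (Section V-C). We then remove the warm-up period (Section V-D).

### A. Definitions and Assumptions

The following conditions are all taken from [1].

- **(A1)** $\eta_n=\eta_1n^{-1/2}$ with $0<\lambda\eta_1<1$, and $\|\mathbf f\|\le F$, where $F\ge\Psi/\lambda$ [1, Sections IV-A and V-A].
- **(A2)** Each initial rule $\mathbf p_{c,1}$ has a unique mode $q_c$, and $\mathbf e_c=\boldsymbol\delta_{q_c}$ [1, (53)]. Ties may also be allowed if they are broken in a fixed order, here and in the choice of $\mathfrak q$.
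- **(A3)** The products $\mu_n\alpha_{i,n}$ in (3) are nonpositive. This is a weak form of the sign relation [1, (51)].
- **(A4)** By time $N'$, every cell has been updated $N_x$ times.

Condition (A4) is what the hypotheses of [1, Theorem 2] on $\rho$ and on the number of observations provide. They require $N_x+1$ visits, with a negative sub-gradient at $N_x$ of them (at a first visit, the sum (3) is empty). As in [1, (55)], $(1-\eta)^{N_x}$ denotes the product of the factors $1-\eta^P_{c,n}$ over these updates. If the product varies between cells, we take the largest. As in [1], $N'$ is fixed as $N$ grows.

**Remark 1.** In [1], (A3) is stated as a general fact and used in the proof. We list it as an assumption because it can fail, and (1) can then fail too (Section VI). It does hold if the sub-gradient is negative at every repeat visit, as in [1, (52)]. Indeed, if all earlier visits to $c$ had label $y$, then $\mathbf d_{c,n}$ is $-y_ny$ times a nonnegative vector, so negativity forces $y_n=y$. By induction, all visits to $c$ have the same label, which gives (A3).

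### B. Quantization Rule and Weight Analysis

**Lemma 1.** *Under (A1), $\|\mathbf f_n\|\le F$ for all $n$. Under (A2) and (A3), an update of cell $c$ at time $n$ multiplies $\mathbf p_{c,n}-\mathbf e_c$ by $1-\eta^P_{c,n}$.*

*Proof:* We use induction on $n$. If $\|\mathbf f_n\|\le F$, then (5) gives $\|\mathbf f_{n+1}\|\le(1-\lambda\eta_n)F+\eta_n\Psi\le F$.

Suppose that $\mathbf p_{c,1},\dots,\mathbf p_{c,n}$ all have mode $q_c$ and that $c$ is updated at time $n$. By (A3), $-\mathbf d_{c,n}$ is a nonzero nonnegative combination of these vectors, so $\mathfrak q=q_c$. Thus (4) is the stated contraction, and it keeps the mode at $q_c$. ∎

### C. Convergence Analysis

**Theorem 1.** *Assume (A1) and (A2), and let*

$$
\varepsilon_N=\sqrt2\,F\Psi\Big(\frac{N'}N+(1-\eta)^{N_x}\Big).
$$

*(a) For every sequence $\mathcal S$ satisfying (A3) and (A4),*

$$
R_{\rm avg}(\mathcal S)-R_{\rm reg}(\mathcal S)\le\frac{6F^2}{\eta_1\sqrt N}+2\varepsilon_N .
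$$

*(b) Let the samples be i.i.d., and let $\mathbf f$ minimize $R_{\rm reg}(\mathcal S)$ over $\|\mathbf f\|\le F$. There is an almost surely finite random variable $B$, not depending on $N$, such that whenever (A3) and (A4) hold,*

$$
R_{\rm avg}(\mathcal S)-R_{\rm reg}(\mathcal S)\ge-\frac BN-\varepsilon_N .
$$

*Together, these bounds give (1) for all large $N$.*

*Proof of (a):* The definition of $\sigma_n$ says that $(\rho-\langle\mathbf f_n,\tilde{\mathbf z}_n\rangle)_+=\sigma_n(\rho-\langle\mathbf f_n,\tilde{\mathbf z}_n\rangle)$, while $t_+\ge\sigma_nt$ for every $t$. Since $\|\mathbf f_n\|,\|\mathbf f\|\le F$,

$$
\begin{aligned}
(\rho-\langle\mathbf f_n,\mathbf z_n\rangle)_+&\le\sigma_n(\rho-\langle\mathbf f_n,\tilde{\mathbf z}_n\rangle)+F\|\mathbf z_n-\tilde{\mathbf z}_n\|,\\
(\rho-\langle\mathbf f,\mathbf z_n^\star\rangle)_+&\ge\sigma_n(\rho-\langle\mathbf f,\tilde{\mathbf z}_n\rangle)-\sigma_nF\|\tilde{\mathbf z}_n-\mathbf z_n^\star\|.
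\end{aligned}
$$

Put $\Delta_n=\|\mathbf z_n-\tilde{\mathbf z}_n\|+\sigma_n\|\tilde{\mathbf z}_n-\mathbf z_n^\star\|$ and $V_n=12F^2-\|\mathbf f_n-\mathbf f\|^2$. Subtracting the two lines and using $\|\mathbf f_n\|^2-\|\mathbf f\|^2\le2\langle\mathbf f_n,\mathbf f_n-\mathbf f\rangle$, we get

$$
\begin{aligned}
2\eta_1\big(R(s_n)-r_n(\mathbf f)-F\Delta_n\big)
&\le2\eta_1\langle\mathbf g_n,\mathbf f_n-\mathbf f\rangle\\
&=\sqrt n\,(V_{n+1}-V_n)+\frac{\|\eta_1\mathbf g_n\|^2}{\sqrt n}\\
&\le\sqrt n\,V_{n+1}-\sqrt{n-1}\,V_n .
\end{aligned}\tag{6}
$$

The equality expands $\|\mathbf f_{n+1}-\mathbf f\|^2$ by (5). The last step uses $\|\eta_1\mathbf g_n\|^2\le4F^2\le V_n/2$ and $1/(2\sqrt n)\le\sqrt n-\sqrt{n-1}$. The right side telescopes to $\sqrt N\,V_{N+1}\le12F^2\sqrt N$, so

$$
R_{\rm avg}(\mathcal S)-R_{\rm reg}(\mathcal S)\le\frac{6F^2}{\eta_1\sqrt N}+\frac FN\sum_{n=1}^N\Delta_n . \tag{7}
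$$

By Lemma 1, $\mathbf p_{c,n+1}$ lies on the segment from $\mathbf p_{c,n}$ to $\mathbf e_c$. This segment has length at most $\sqrt2$, and at most $\sqrt2(1-\eta)^{N_x}$ when $n>N'$. By (2), the distance between any two of $\mathbf z_n,\tilde{\mathbf z}_n,\mathbf z_n^\star$ therefore has time average at most $\varepsilon_N/F$. Hence the last term of (7) is at most $2\varepsilon_N$. ∎

This completes the counterpart of Lemma 1, Proposition 3, and the proof of Theorem 2 in [1]. The estimates there bound $R_{\rm avg}$ only from above. A lower bound cannot hold for an arbitrary $\mathbf f$, because $R_{\rm avg}$ does not depend on $\mathbf f$. Part (b) supplies it for the optimal BL weight, which is the comparison intended in [1].

*Proof of (b):* Let $\bar{\mathbf f}$ minimize $\mathbb E\,r_1(\cdot)$ on the ball of radius $F$, and put

$$
Z_n=\frac{r_n(\mathbf f_n)-r_n(\bar{\mathbf f})}{8\lambda F^2}.
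$$

On this ball, $r_n$ is $2\lambda F$-Lipschitz and $\lambda$-strongly convex. The weight $\mathbf f_n$ is determined by $s_1,\dots,s_{n-1}$, and it lies in the ball by (A1) alone. Writing $\mathbb E_n$ for expectation given these samples, we obtain

$$
Z_n^2\le\frac{\|\mathbf f_n-\bar{\mathbf f}\|^2}{16F^2}\le\mathbb E_nZ_n .
$$

In particular $|Z_n|\le1/2$, so $\mathbb E_ne^{-Z_n}\le\mathbb E_n(1-Z_n+Z_n^2)\le1$. Thus $\exp(-\sum_{n\le N}Z_n)$ is a nonnegative supermartingale. Such a process converges almost surely to a finite limit [10, Ch. 11]. Hence there is an almost surely finite $B$ with $8\lambda F^2\sum_{n\le N}Z_n\ge-B$ for all $N$.

Finally, $R(s_n)\ge r_n(\mathbf f_n)-F\|\mathbf z_n-\mathbf z_n^\star\|$. The distance bound from (a) and the optimality of $\mathbf f$ now give

$$
R_{\rm avg}(\mathcal S)+\varepsilon_N\ge\frac1N\sum_{n=1}^Nr_n(\mathbf f_n)\ge\frac1N\sum_{n=1}^Nr_n(\bar{\mathbf f})-\frac BN\ge R_{\rm reg}(\mathcal S)-\frac BN.\qquad ∎
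$$

### D. Removing the Warm-Up Period

Inequality (7) did not use (A4). It charges for the distance to the BL rules only when $\sigma_n=1$, and at such times the rules contract. This gives an improvement that is not needed for (1).

**Corollary 1.** *Assume (A1)–(A3) and $\eta^P_{c,n}\ge\beta>0$ for all $c$ and $n$. Let $K=\sum_m|\mathcal X_m|$. Then, for every $\rho>0$ and every $N$,*

$$
R_{\rm avg}(\mathcal S)-R_{\rm reg}(\mathcal S)\le\frac{6F^2}{\eta_1\sqrt N}+\frac{3F\Psi K}{\beta N}.
$$

*Proof:* By (2),

$$
\Delta_n\le\Psi\sum_{c\text{ visited at }n}\big(\|\mathbf p_{c,n}-\mathbf p_{c,n+1}\|+\sigma_n\|\mathbf p_{c,n+1}-\mathbf e_c\|\big).
$$

Fix $c$. Its rule moves monotonically along one segment, so the first terms sum over time to at most $\sqrt2$.

For the second terms, note that $\sigma_n=1$ implies $\mu_n\ne0$. Otherwise no rule would move, giving $\tilde{\mathbf z}_n=\mathbf z_n$ and $\sigma_n=0$. Let $t_1<t_2<\cdots$ be the visits to $c$ with $\sigma_{t_j}=1$. For $j\ge2$ we have $\mu_{t_j}\alpha_{t_1,t_j}\ne0$, so (3) and (A3) show that $c$ is updated at $t_j$. By Lemma 1, the second terms sum to at most $\sqrt2\sum_{j\ge1}(1-\beta)^{j-1}=\sqrt2/\beta$.

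Since $\sqrt2(1+1/\beta)\le3/\beta$, summing over the $K$ cells and applying (7) proves the claim. ∎

**Remark 2.** The rate $O(N^{-1/2})$ without a geometric term is obtained in [1, (68)] when all quantizer learning rates equal $1$. Corollary 1 gives this upper bound for every constant positive rate, including the value $0.1$ used in the experiments of [1].

## VI. Numerical Example

We show that (A1), (A2), and (A4) alone do not imply (1), even for i.i.d. samples.

Take one sensor with $\mathcal X_1=\{a,b\}$, two outputs, and both initial rules equal to $(0.6,0.4)$. Let $w_1=\lambda=\Psi=F=1$, $\eta_1=0.1$, and $\rho=2$. Then $\sigma_n=1$ and $\mu_n=-y_n$ at all times. Let the quantizer learning rate be $1$ at the first two visits to a cell, $1/2$ at the next two, and $0$ afterwards. The samples $(a,1)$, $(a,-1)$, $(b,1)$, $(b,-1)$ have probabilities $3/8$, $1/8$, $1/4$, $1/4$.

With positive probability, the sequence begins

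$$
(a,1),\ (a,1),\ (a,-1),\ (a,1),\ (b,1),\ (b,1).
$$

Both cells then have a negative sub-gradient at their second visit. Thus (A4) holds with $N'=6$, $N_x=1$, and $h(N)=N^{-1/2}$.

The rule of $a$ becomes $(1,0)$ at time 2 and is not updated at time 3. At time 4, (A3) fails, and

$$
-\mathbf d_{a,4}=(\alpha_{1,4}+\alpha_{2,4})(0.6,0.4)+\alpha_{3,4}(1,0)\approx(0.035,\,0.062),
$$

since $\alpha_{1,4}+\alpha_{2,4}\approx0.1542$ and $\alpha_{3,4}\approx-0.0577$. The second output is selected, so the rule moves to $(1/2,1/2)$ and stays there. For $n>6$, it follows that

$$
\mathbb E_nR(s_n)=2-\tfrac14\langle\mathbf f_n,\Phi_{\mathbf p_n}(a)\rangle+\tfrac12\|\mathbf f_n\|^2\ge2-\tfrac1{64}.
$$

The fixed weight $\Phi_{\mathbf e}(a)/4$ has expected BL risk $2-1/32$. Averages of bounded martingale differences tend to zero almost surely [10]. On this event, the optimal BL weight therefore satisfies $\liminf_N(R_{\rm avg}-R_{\rm reg})\ge1/64$ almost surely, and (1) fails.

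## VII. Conclusion and Future Work

We proved the upper bound in the MSOKSQ convergence theorem from one induction and the telescoping inequality (6), and added the lower bound by a supermartingale argument. The same inequality removes the warm-up period when the quantizer learning rates are bounded below.

The example in Section VI relies on learning rates that eventually vanish. It would be useful to know whether (A3) can be dropped for i.i.d. samples and a constant rate. Another direction is to allow sensor selection, where $\mathbf w$ also changes over time.
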